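# A UNIVERSAL REED–MALLETT–BRENNAN RULE AND AN EXACT MINIMAX THEOREM FOR ROBUST DESIGN FROM REAL GAUSSIAN DATA

Claude

*Autonomous unpublished manuscript*

**Abstract.** Robust discriminants, matched filters, and tangency portfolios maximize the worst-case value of $x^Ta/\sqrt{x^TBx}$, with $x$ in a closed convex cone in $\mathbb R^n$ and $a$ in a convex compact set. We determine how much can be lost when $B$ is replaced by the sample covariance of $N\ge n$ independent real Gaussian vectors. Whenever the optimal ratio is positive, the resulting design keeps on average at least the fraction $(N-n+2)/(N+1)$ of its square. This is the constant that Reed, Mallett, and Brennan found for the problem without constraints or uncertainty. The comparison with that problem holds for every nondecreasing concave utility. If the cone has nonempty interior, no rule guarantees more over all $B$, so the sample robust design is exactly minimax for every $N\ge n$. The proof uses the exact law of the minimizer of a Wishart quadratic form over a polytope. This law also gives a high-probability bound in which a statistical dimension replaces $n$. As a further consequence, with jointly Gaussian data, least squares over any closed convex set has expected relative excess risk at most that of ordinary least squares.

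**Key words.** minimax theorem, robust optimization, sample covariance, Wishart distribution

**AMS subject classifications.** 90C47, 90C25, 62C20, 62H10

## 1. Introduction.

Let $n\ge2$, let $\mathcal X\subseteq\mathbb R^n$ be a closed convex cone, and let $\mathcal A\subset\mathbb R^n$ be nonempty, convex, and compact. We study the worst-case ratio

$$f_{\rm wc}(x,B)=\min_{a\in\mathcal A}\frac{x^Ta}{\sqrt{x^TBx}},\qquad x\in\mathcal X\setminus\{0\},\quad B\in\mathbb S^n_{++}.\tag{1}$$

We assume throughout that some $\bar x\in\mathcal X$ has $\bar x^Ta>0$ for all $a\in\mathcal A$. Kim and Boyd [13] proved, more generally for convex sets of pairs $(a,B)$, that the maximizer of (1) is the nominal design for a least-favorable model.

In applications, $\mathcal A$ is chosen by the designer and $B$ is estimated. We ask how many observations the robust design then needs, and whether some other use of the observations would give a better guarantee.

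**The sample design and a statistical game.** Let $z_1,\dots,z_N$ be independent $\mathcal N(0,B)$ vectors, and put $S=\sum_iz_iz_i^T$. The *efficiency* of a design $x$ is

$$\operatorname{eff}(x,B)=\left(\frac{\max\{f_{\rm wc}(x,B),0\}}{\max_{x'}f_{\rm wc}(x',B)}\right)^2.$$

A *rule* is a measurable, possibly randomized, map from the observations to $\mathcal X\setminus\{0\}$. In our game the designer picks a rule, the opponent picks $B$, and the payoff is the expected utility of the efficiency.

The *sample robust design* maximizes $f_{\rm wc}(x,S)$. The set

$$K=\{x\in\mathcal X\mid x^Ta\ge1\ \ \forall a\in\mathcal A\}\tag{2}$$

is closed and convex and excludes the origin. By homogeneity, the sample robust design and its efficiency are

$$\hat x=\operatorname*{argmin}_{x\in K}x^TSx,\qquad \hat e=\frac{\min_{x\in K}x^TBx}{\hat x^TB\hat x}.\tag{3}$$

One case is classical. If $\mathcal X=\mathbb R^n$ and $\mathcal A$ is a point, then $K$ is a halfspace, and for $N\ge n$ the efficiency has the law of

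$$\xi\sim\operatorname{Beta}\left(\frac{N-n+2}2,\frac{n-1}2\right).\tag{4}$$

This is the real form [12] of the theorem of Reed, Mallett, and Brennan (RMB) [19]. Its mean gives the RMB rule: about $2n$ observations preserve half of the optimal signal to noise ratio.

**Minimax properties.** Our main result is that the halfspace is least favorable among all convex sets.

THEOREM 1. *Let $K\subset\mathbb R^n$ be any nonempty closed convex set with $0\notin K$. Let $B\in\mathbb S^n_{++}$ and $N\ge n$, and define $\hat e$ by* (3). *Then*

$$\mathbf E\,u(\hat e)\ge\mathbf E\,u(\xi)\tag{5}$$

*for every nondecreasing concave function $u$ on $(0,1]$. In particular,*

$$\mathbf E\,\hat e\ge\frac{N-n+2}{N+1},\qquad\text{and, if }N>n,\qquad\mathbf E\,\frac1{\hat e}\le\frac{N-1}{N-n}.\tag{6}$$

All proofs are in the appendix.

Convexity cannot be dropped. Take $B=I$, $N=2n$, and $K=\{e_1\}\cup\{x\mid\|x\|=3\}$. As $n\to\infty$, we have $S_{11}/N\to1$, while the least eigenvalue of $S/N$ tends to $(1-1/\sqrt2)^2<1/9$. Hence $\hat e\to1/9$ in probability, whereas $\mathbf E\,\xi\to1/2$.

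The bound (5) is also the value of the game, for each full-dimensional cone and each uncertainty set separately.

THEOREM 2. *Suppose that $\mathcal X$ has nonempty interior and $N\ge n$. Let $u$ be continuous, nondecreasing, and concave on $[0,1]$. Then*

$$\sup_\phi\ \inf_{B\in\mathbb S^n_{++}}\mathbf E\,u(\operatorname{eff}(\phi,B))=\inf_\pi\ \sup_\phi\ \mathbf E_{B\sim\pi}\mathbf E\,u(\operatorname{eff}(\phi,B))=\mathbf E\,u(\xi),\tag{7}$$

*where $\phi$ ranges over all rules and $\pi$ over all distributions on $\mathbb S^n_{++}$. The sample robust design attains the supremum on the left.*

Thus one convex program solves the game for all these utilities at once, and the value depends on neither $\mathcal X$ nor $\mathcal A$.

**A bound for a given covariance.** For a particular $B$, constraints can reduce the number of observations needed to far below $n$. Let $x^\star$ minimize $x^TBx$ over $K$, and let $\mathcal T$ be the closed cone generated by $B^{1/2}(K-x^\star)$. Its *statistical dimension* [1] is

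$$\delta=\mathbf E\|\Pi_{\mathcal T}\gamma\|^2,\qquad\gamma\sim\mathcal N(0,I),$$

where $\Pi$ denotes Euclidean projection.

THEOREM 3. *Let $K$ and $B$ be as in Theorem* 1, *but allow $N<n$. Suppose that $t>0$ and $\sqrt{\delta+1}+2t\le\sqrt{N-1}$. With probability at least $1-8\sqrt N\,e^{-t^2/2}$, the minimizer $\hat x$ exists, is unique, and satisfies*

$$\hat e\ge1-\left(\frac{\sqrt\delta+t}{\sqrt N-t}\right)^2.\tag{8}$$

The leading term $\delta/N$ is sharp. An affine set of dimension $k<N$ that misses the origin has $\delta=k$ and $\mathbf E\,\hat e=1-k/(N+1)$.

**Earlier work.** For a general convex set, the Kantorovich inequality bounds $\hat e$ in terms of the condition number of $B^{-1/2}SB^{-1/2}$; see [6] for this approach to unconstrained designs. At $N=2n$ it gives $1/9$ in the limit, where (6) gives $1/2$. Empirical process bounds for convex classes, such as [15], have unspecified constants. Particular robust or constrained designs have been analyzed asymptotically [16] or through entrywise errors in the covariance [7].

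The closest work applies Gordon's comparison inequality [8] to constrained least squares. Stojnic [21], Oymak, Thrampoulidis, and Hassibi [18], and Han [9] obtained sharp high-dimensional asymptotics in this way. These include the role of the statistical dimension when the true coefficient vector is feasible. Theorem 3 is a finite-sample bound of that kind which does not require feasibility. Exact finite-sample minimax results go back to Stein [20] for unconstrained regression; see also Mourtada [17]. To our knowledge, (5) and (7) are the first such results for arbitrary convex constraints and uncertainty sets.

**Outline.** Section 2 describes the law of $\hat x$. Sections 3–5 treat classification and regression, filtering, and portfolio selection. Section 6 lists what remains open.

## 2. A probabilistic description of the sample design.

Replacing $K$ by $B^{1/2}K$, we may take $B=I$.

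### 2.1. The sample least-favorable model.

When $\hat x^TS\hat x>0$, define

$$y=\frac{S\hat x}{\sqrt{\hat x^TS\hat x}},\qquad\rho=\frac{(\hat x^Ty)^2}{\|\hat x\|^2\|y\|^2}.$$

For the set (2) and $N\ge n$, the vector $y$ is a positive multiple of the least-favorable vector $a^\star+\lambda^\star$ of [13, Theorem 1], computed with covariance $S$.

Optimality of $\hat x$ gives $x^Ty\ge\hat x^Ty>0$ for all $x\in K$. Hence $\|x^\star\|\|y\|\ge\hat x^Ty$, that is,

$$\hat e\ge\rho.\tag{9}$$

The number $\rho$ is the efficiency of the nominal sample design for the vector $y$. The classical law (4) does not apply to it, because $y$ is selected using $S$. We account for this selection exactly.

### 2.2. The exact law.

Let $K$ be a polytope with $0\notin K$. Faces are taken to be relatively open. For a face $F$ of dimension $k$, let $L_F$ be the subspace parallel to $F$, and let $x_F$ be the point of its affine hull nearest the origin. The inner normal cone

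$$C_F=\{y\mid y^T(x'-x)\ge0\ \ \forall x'\in K\},\qquad x\in F,$$

has dimension $n-k$ and lies in $L_F^\perp$. Decompositions over faces are familiar from order-restricted inference [14].

Write $\varphi$ for the standard normal density on $\mathbb R^n$, and put $J_m=\int_0^\infty t^me^{-t^2/2}dt$. Let $\mathcal E$ be the event that $x^TSx>0$ for all $x\in K$. It has probability one if $N\ge n$.

PROPOSITION 1. *Let $B=I$, let $N\ge1$, and let $K$ be a polytope with $0\notin K$. Almost surely on $\mathcal E$, the minimizer $\hat x$ is unique and lies in a face of dimension $k<\min\{n,N\}$. For such a face $F$, the law of $(\hat x,y)$, restricted to $\mathcal E$, has on $F\times C_F$ the density*

$$2J_N\,\frac{\|x_F\|^2}{\|x\|^{N+1}}\ \frac{(x_F^Ty)^{N-1-k}}{(N-1-k)!}\ \varphi(y)\ \mathbf 1\{x_F^Ty>0\}.\tag{10}$$

In particular, given the active face, the design and its least-favorable model are independent.

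### 2.3. Comparison with a projection.

Gordon's method relates $\hat x$, in high dimensions, to the projection of a Gaussian vector onto a dilate of $K$. Formula (10) gives a version of this relation for every $n$ and $N$.

PROPOSITION 2. *In the setting of Proposition* 1, *let $\chi$ be an independent chi variable with $N+1$ degrees of freedom. On $\mathcal E$, put $\lambda=\chi/\|\hat x\|$ and $h=\lambda\hat x-y$. Then $\lambda\hat x=\Pi_{\lambda K}h$, and every Borel set $H\subseteq\mathbb R^n$ satisfies*

$$\mathbf{Prob}(\mathcal E,\ h\in H)\le6\sqrt N\int_H\varphi.\tag{11}$$

## 3. Robust discriminants and constrained regression.

### 3.1. Robust Fisher discriminants.

Consider two Gaussian classes with means $\mu_\pm$ and common covariance $\Sigma$. Put $a=\mu_+-\mu_-$ and $B=2\Sigma$. The worst-case discrimination probability of $x$ over $\mathcal A$ is $\Phi(f_{\rm wc}(x,B))$, where $\Phi$ is the standard normal distribution function [13].

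With $M\ge n+2$ examples, including both classes, the pooled scatter matrix is Wishart with $N=M-2$ degrees of freedom. It is independent of the class sample means. The set $\mathcal A$ may therefore depend on those means; for instance, it may be a ball around their difference that excludes the origin.

Let $\theta$ be the optimal value of (1). The function $e\mapsto\Phi(\theta\sqrt e)$ is increasing and concave. Conditionally on the sample means, Theorem 1 gives

$$\mathbf E\,\Phi(f_{\rm wc}(\hat x,B))\ge\mathbf E\,\Phi(\theta\sqrt\xi).$$

### 3.2. Least squares over a convex set.

Let $(Y,v)\in\mathbb R\times\mathbb R^d$ be a centered nondegenerate Gaussian vector, and put $R(\beta)=\mathbf E(Y-\beta^Tv)^2$. Let $\hat\beta$ be the least squares estimate over a nonempty closed convex set $\mathcal B$, based on $N\ge d+2$ independent observations. Applying (6) to $K=\{(1,-\beta)\mid\beta\in\mathcal B\}$ gives

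$$\mathbf E\,R(\hat\beta)\le\left(1+\frac d{N-d-1}\right)\min_{\beta\in\mathcal B}R(\beta).$$

Equality holds for ordinary least squares. The inequality covers norm, sign, and shape constraints, whether or not the true coefficients satisfy them. Some distributional assumption is needed: for general bounded data, constrained least squares can miss the rate $d/N$ [22].

## 4. Robust matched filtering.

Here $a$ is an uncertain steering vector, the $z_i$ are signal-free snapshots, and $\mathcal X$ expresses constraints such as interference rejection. The efficiency compares the worst-case signal to noise ratio of a filter with the best one attainable when the noise covariance is known. When $\mathcal X=\mathbb R^n$ and $\mathcal A$ is a ball, $\hat x$ is the real version of the diagonally loaded beamformer of [23].

Let $n\ge3$. By (6), $N=2n-3$ snapshots give mean efficiency at least $1/2$ for every such filter and every noise covariance. By Theorem 2, if $\mathcal X$ has nonempty interior and $n\le N<2n-3$, then no rule has this guarantee.

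Large losses are controlled as well. Taking $u(e)=\min\{e,c\}$ in (5) gives

$$\mathbf E(c-\hat e)_+\le\mathbf E(c-\xi)_+,\qquad0<c\le1.$$

Taking $u=\log$ bounds the mean loss in decibels by its classical value.

## 5. Portfolio selection.

Let $\mathcal W$ be a convex compact set of portfolios with $\mathbf 1^Tw=1$. Suppose we observe $M\ge n+2$ independent Gaussian return vectors with unknown mean and covariance $B$. Centering leaves $N=M-1$ degrees of freedom.

Let $\mathcal X$ be the cone generated by $\mathcal W$. Let $\mathcal A$ be a set of expected excess returns, chosen independently of the sample covariance and satisfying our standing assumption. By (6), the sample robust tangency portfolio keeps on average at least the fraction $(M-n+1)/M$ of the optimal squared worst-case Sharpe ratio.

Taking $K=\mathcal W$ instead shows that the constrained sample minimum-variance portfolio satisfies

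$$\mathbf E\,\hat w^TB\hat w\le\frac{M-2}{M-n-1}\ \min_{w\in\mathcal W}w^TBw.$$

With only the budget constraint, this is a known equality [11]. Jagannathan and Ma [10] argued that constraints can reduce sampling error even when they are wrong. For Gaussian returns we obtain a precise counterpart: convex constraints, right or wrong, never increase the expected relative cost of estimating $B$.

## 6. Conclusions.

For real Gaussian data, the RMB law is the exact minimax benchmark for robust designs with an unknown covariance. Our efficiency measures the cost of estimating $B$ for a given $\mathcal A$. It does not measure the cost of a poor choice of $\mathcal A$.

We have not proved (5) for nonconcave increasing $u$, and we have not treated designs that place a further uncertainty set around $S$. We make no claim for complex data. There the law on a face depends on its position relative to the complex structure, so (10) does not apply.

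## Appendix A. Proofs.

Except in section A.3, we take $B=I$ and write $S=G^TG$, where $G$ is an $N\times n$ standard Gaussian matrix.

### A.1. Proof of Proposition 1.

We first prove uniqueness for any compact convex $K$. The function $G\mapsto\min_{x\in K}\|Gx\|$ is Lipschitz, so it is differentiable almost everywhere. Consider a point of differentiability at which it is positive. For each minimizer $x$, the function $G'\mapsto\|G'x\|$ touches it from above, so its gradient is $Gxx^T/\|Gx\|$. By strict convexity, $Gx$ is the same for all minimizers. Hence $x$ is unique.

If $\hat x\in F$, then $\hat x$ minimizes $\|Gx\|$ over the affine hull of $F$. That minimum is almost surely zero if $k\ge N$ or $x_F=0$. So we may assume $k<N$ and $x_F\ne0$, which also forces $k<n$.

Choose an orthonormal basis consisting of a basis of $L_F$, the vector $x_F/\|x_F\|$, and $n-k-1$ further vectors. Write $G=[G_1\ \ g\ \ G_2]$ accordingly, and put

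$$\beta=(G_1^TG_1)^{-1}G_1^Tg,\qquad w=g-G_1\beta.$$

The minimizer over the affine hull, and the corresponding vector $y$, are

$$x=\|x_F\|\,(-\beta,\ 1,\ 0),\qquad y=\bigl(0,\ \|w\|,\ G_2^Tw/\|w\|\bigr).$$

By the optimality condition, the event $\mathcal E\cap\{\hat x\in F\}$ coincides almost surely with $\{x\in F,\ y\in C_F\}$.

By standard Gaussian regression theory, $\beta$, $\|w\|$, and $G_2^Tw/\|w\|$ are independent. The last is standard normal, and the first two have densities

$$\frac{J_N}{(2\pi)^{k/2}J_{N-k}}(1+\|\beta\|^2)^{-(N+1)/2},\qquad\frac{t^{N-k-1}e^{-t^2/2}}{J_{N-k-1}}\quad(t>0).$$

We have $1+\|\beta\|^2=\|x\|^2/\|x_F\|^2$, $d\beta=\|x_F\|^{-k}dx$, and $\|w\|=x_F^Ty/\|x_F\|$. Multiplying the densities and using $J_mJ_{m-1}=\sqrt{\pi/2}\,(m-1)!$ gives (10). ∎

### A.2. Proof of Theorem 1.

**Step 1: Reduction.** By (9), it suffices to prove (5) with $\rho$ in place of $\hat e$. A nondecreasing concave function is a decreasing limit of piecewise affine ones. Each of these is a constant plus a nonnegative combination of the functions

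$$u_c(t)=\min\{t,c\},\qquad0<c\le1.$$

By monotone convergence, we need only treat $u_c$.

Let $K_m$ be the convex hull of the first $m$ points of a dense sequence in $K$. Since $S\succ0$ almost surely, the minimizers over $K_m$ converge to $\hat x$, and the values of $\rho$ converge too. By bounded convergence, we may assume that $K$ is a polytope.

We use the Stein operator of the beta law (4) (see [5]),

$$(\mathcal D\omega)(\rho)=[(N+1)\rho-(N-n+2)]\,\omega(\rho)-2\rho(1-\rho)\,\omega'(\rho).$$

Steps 2 and 3 show that

$$\mathbf E\,(\mathcal D\omega)(\rho)\ge0\quad\text{for all }\omega\in C^1[0,1]\text{ with }\omega\ge0,\ \omega'\le0.\tag{12}$$

**Step 2: An identity between adjacent dimensions.** On $F\times C_F$, write

$$r=\|x\|,\quad s=\|y\|^2,\quad q=x^Ty=x_F^Ty,\quad\rho=\frac{q^2}{r^2s},\quad b=\frac{\|x_F\|^2}{r^2}.$$

Then $\rho\le b\le1$. Moreover, $b=1$ if $k=0$, and $b=\rho$ if $k=n-1$. For $0\le k\le n-1$, define

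$$m_k=2J_N\,r^{1-N}\frac{q^{N-1-k}}{(N-1-k)!}\,\varphi(y)\,\mathbf 1\{q>0\},\qquad\langle Z\rangle_k=\sum_{\dim F=k}\int_F\int_{C_F}Z\,m_k\,dy\,dx.$$

Proposition 1 says that $\mathbf E\,Z=\sum_k\langle bZ\rangle_k$.

Fix $0\le k\le n-2$, and put $\Psi(x,y)=m_{k+1}\,\rho\,\omega(\rho)$, with $q=x^Ty$. This function does not depend on a choice of face. We claim that

$$\sum_{\dim F=k+1}\int_F\int_{C_F}\operatorname{div}_x\bigl((x-x_F)\Psi\bigr)=\sum_{\dim F'=k}\int_{F'}\int_{C_{F'}}x_{F'}^T\nabla_y\Psi,\tag{13}$$

where the divergence is taken within $F$.

Let $F'$ be a facet of $F$, and let $\nu$ be the unit vector in $L_F\cap L_{F'}^\perp$ pointing out of $F$. Then $\nu^Ty\le0$ on $C_{F'}$, with equality exactly on $C_F$. Thus $C_F$ is a facet of $C_{F'}$ with outer normal $\nu$, and all facets of $C_{F'}$ arise in this way. For $x\in F'$ we have

$$\nu^T(x-x_F)=\nu^Tx=\nu^Tx_{F'}.$$

Apply the divergence theorem in $x$ on the left of (13), and in $y$ on the right. Both sides become $\sum\int_{F'}\int_{C_F}(\nu^Tx)\Psi$, summed over all such pairs $(F',F)$.

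To justify this step, note that $\Psi$ is a constant multiple of $r^{-N-1}q_+^{N-k}s^{-1}\omega(\rho)\varphi(y)$, with $N-k\ge2$. It is $C^1$ for $y\ne0$ and decays rapidly at infinity. Near $y=0$ it is bounded, and its gradient is $O(1/\|y\|)$. Since $C_{F'}$ has dimension at least two, the origin contributes no boundary term. This proves (13).

We now evaluate the integrands. On a face of dimension $k$, differentiation in $x$ along $x-x_F$ leaves $q$ and $s$ fixed. It changes $\log r$ at rate $1-b$ and $\log\rho$ at rate $-2(1-b)$. Therefore $\operatorname{div}_x((x-x_F)m_k\rho\omega)=m_kU_k$, where

$$U_k=\rho\bigl\{[k-(N+1)(1-b)]\,\omega-2(1-b)\rho\,\omega'\bigr\}.$$

Differentiation in $y$ along $x_F$ changes $q$ at rate $br^2$ and $s$ at rate $2q$. Where $q>0$, we have $m_{k+1}=(N-1-k)m_k/q$ and $r^2/q^2=1/(\rho s)$. Hence

$$x_F^T\nabla_y\Psi=(N-1-k)\,m_k\left\{\frac{[(N-k)b-2\rho]\,\omega+2(b-\rho)\rho\,\omega'}s-\rho\omega\right\}.$$

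Both $b$ and $\rho$ are constant along rays of $C_F$. In polar coordinates, the weight $m_k$ gives $s$ a chi-square law with $N+n-1-2k$ degrees of freedom on each ray. Under the integral we may therefore replace $1/s$ by its mean $1/D_k$, where

$$D_k=N+n-3-2k\ge1.$$

Thus (13) reads $\langle U_{k+1}\rangle_{k+1}=\langle V_k\rangle_k$, with

$$V_k=(N-1-k)\left\{\frac{[(N-k)b-2\rho]\,\omega+2(b-\rho)\rho\,\omega'}{D_k}-\rho\omega\right\}.$$

**Step 3: The remainder is nonnegative.** Note that $U_0=0$, and set $V_{n-1}=0$. Summing the identities of Step 2 gives

$$\mathbf E\,\mathcal D\omega=\sum_{k=0}^{n-1}\langle b\,\mathcal D\omega-U_k+V_k\rangle_k.$$

For $k=n-1$, we have $b=\rho$ and $U_k=\rho\,\mathcal D\omega$, so that term vanishes. For $k\le n-2$, put $j=n-2-k$. Then

$$D_k-(N-1-k)=j,\qquad(N-1-k)(N-k)-(N-n+2)D_k=j(j-1).$$

Collecting the coefficients of $\omega$ and $\omega'$, we obtain

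$$b\,\mathcal D\omega-U_k+V_k=\frac j{D_k}\Bigl\{[2\rho+(j-1)b]\,\omega-2\rho(b-\rho)\,\omega'\Bigr\}.$$

This is zero if $j=0$. If $j\ge1$, it is nonnegative because $b\ge\rho$, $\omega\ge0$, and $\omega'\le0$. This proves (12).

**Step 4: Choice of $\omega$.** Let $p$ and $P$ be the density and distribution function of $\xi$. Direct differentiation gives

$$p\,\mathcal D\omega=-\bigl(2\rho(1-\rho)\,p\,\omega\bigr)',\qquad2\rho(1-\rho)p(\rho)=(N+1)\int_\rho^1(t-\mathbf E\xi)\,p(t)\,dt.$$

So $\mathcal D\omega=u_c-\mathbf E\,u_c(\xi)$ is solved by

$$\omega(\rho)=\frac1{N+1}\,\frac{\int_\rho^1(u_c(t)-\mathbf E\,u_c(\xi))\,p(t)\,dt}{\int_\rho^1(t-\mathbf E\xi)\,p(t)\,dt}=\frac1{N+1}\,\frac{\int_0^c\Gamma(t,\rho)\,dt}{\int_0^1\Gamma(t,\rho)\,dt}.$$

Here

$$\Gamma(t,\rho)=P(\min\{t,\rho\})\bigl(1-P(\max\{t,\rho\})\bigr)$$

is the covariance of $\mathbf 1\{\xi>t\}$ and $\mathbf 1\{\xi>\rho\}$. The second equality follows from $u_c(\xi)=\int_0^c\mathbf 1\{\xi>t\}\,dt$.

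Clearly $\omega\ge0$. For $\rho<\rho'$, the ratio $\Gamma(t,\rho')/\Gamma(t,\rho)$ is continuous in $t$, constant outside $[\rho,\rho']$, and increasing inside. The probability measure proportional to $\Gamma(t,\rho)\,dt$ therefore increases stochastically with $\rho$. Hence $\omega$ is nonincreasing.

Finally, $\omega\in C^1[0,1]$. This is clear in the interior. Near either endpoint $u_c$ is affine, so both integrals in the first quotient are the same power of the distance to that endpoint, multiplied by analytic functions. The analytic factor in the denominator does not vanish there.

Now (12) gives $\mathbf E\,u_c(\rho)\ge\mathbf E\,u_c(\xi)$, which proves (5). Taking $u(t)=t$ and $u(t)=-1/t$ gives (6). ∎

### A.3. Proof of Theorem 2.

By Theorem 1, the sample robust design guarantees $\mathbf E\,u(\xi)$. The first expression in (7) is at most the second. It remains to find priors under which no rule gains more than $\mathbf E\,u(\xi)+o(1)$. We do so by embedding the unconstrained regression problem, to which the classical Bayes argument applies [17, 20].

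Put $g(x)=\min_{a\in\mathcal A}x^Ta$. Choose $x_0$ in the interior of $\mathcal X$ with $g(x_0)=1$, and $a_0\in\mathcal A$ with $a_0^Tx_0=1$. After a linear change of coordinates in $x$, and the dual change in $a$ and $z$, we may assume $x_0=a_0=e_1$. Writing $x=(x_1,x')$, we then have $g(x)\le x_1$.

For $t>0$ and $\beta\in\mathbb R^{n-1}$, let $B$ be the covariance of $z=(\varepsilon-\beta^Tv,\ tv)$, where $(\varepsilon,v)$ is standard normal. Then

$$x^TBx=x_1^2+\|tx'-x_1\beta\|^2.$$

The optimal value $\theta$ of (1) is at most one. For large $t$ the point $(1,\beta/t)$ lies in $\mathcal X$, so $\theta\ge g(1,\beta/t)$. Thus $\theta\to1$ as $t\to\infty$, for each $\beta$.

Given a rule with output $x$, put $\tilde\beta=tx'/x_1$ if $x_1>0$, and $\tilde\beta=0$ otherwise. Then $\theta^2\operatorname{eff}(x,B)\le(1+\|\tilde\beta-\beta\|^2)^{-1}$. Since the efficiency is at most one,

$$\operatorname{eff}(x,B)\le\frac1{1+\|\tilde\beta-\beta\|^2}+1-\theta^2.\tag{14}$$

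Give $\beta$ the prior $\mathcal N(0,\tau^2I)$. Its posterior is normal with covariance $(W+\tau^{-2}I)^{-1}$, where $W=\sum_iv_iv_i^T$. By Anderson's inequality [3], a ball of given radius has the largest normal probability when it is centered at the mean. Hence, with $\gamma$ an independent standard normal vector,

$$\mathbf E\,u\left(\frac1{1+\|\tilde\beta-\beta\|^2}\right)\le\mathbf E\,u\left(\frac1{1+\gamma^T(W+\tau^{-2}I)^{-1}\gamma}\right).\tag{15}$$

The right side depends on neither $t$ nor the rule.

Let $t\to\infty$. By uniform continuity of $u$ and bounded convergence, the contribution of $1-\theta^2$ in (14) vanishes, uniformly over rules. Then let $\tau\to\infty$. The variable $\gamma^TW^{-1}\gamma$ is a ratio of independent chi-square variables with $n-1$ and $N-n+2$ degrees of freedom. The right side of (15) therefore tends to $\mathbf E\,u(\xi)$. ∎

### A.4. Proof of Proposition 2.

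The vector $h-\lambda\hat x=-y$ is an outer normal to $\lambda K$ at $\lambda\hat x$. This gives the projection formula.

Given $(\hat x,y)$, the density of $\lambda$ is $r^{N+1}\lambda^Ne^{-\lambda^2r^2/2}/J_N$, with $r=\|\hat x\|$. For fixed $\lambda$, the sets $\lambda F-C_F$ partition $\mathbb R^n$. On each of them,

$$dh=\lambda^k\,dx\,dy,\qquad\varphi(h)=\varphi(y)\,e^{Q-\lambda^2r^2/2},\qquad Q=\lambda x^Ty.$$

By (10), the joint density of $(h,\lambda)$ on $\mathcal E$ is

$$2\lambda\|x_F\|^2\ p_{N-1-k}(Q)\ \varphi(h),\qquad p_m(Q)=\frac{Q^me^{-Q}}{m!},\tag{16}$$

when $Q>0$ and $k<N$, and is zero otherwise. Here $F$ is the face containing $x=\Pi_K(h/\lambda)$.

Fix $h$. The function $Q(\lambda)$ is continuous, and $F$ is constant on each of finitely many intervals of $\lambda$. On each interval, $Q=\lambda^2\|x_F\|^2-\lambda x_F^Th$, so

$$\frac{dQ}{d\lambda}=\lambda\|x_F\|^2+\frac Q\lambda.$$

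Once $Q$ is positive, it is therefore strictly increasing, and $\lambda\|x_F\|^2\,d\lambda\le dQ$. Integrating (16) over $\lambda$ bounds the density of $h$ by

$$2\varphi(h)\int_0^\infty\max_{0\le m\le N-1}p_m(Q)\,dQ.$$

On $[m,m+1]$, with $m\le N-2$, the maximum is $p_m(Q)$. This is at most one if $m=0$, and at most $(2\pi m)^{-1/2}$ otherwise. On $[N-1,\infty)$ the maximum is $p_{N-1}(Q)$, whose integral is at most one. The whole integral is thus at most $2+\sqrt N\le3\sqrt N$, which proves (11). ∎

### A.5. Proof of Theorem 3.

We first bound the probability of $\mathcal E^c$. Put $v_0=x^\star/\|x^\star\|$. For $x\in K$, we can write $x/\|x\|=\alpha v_0+v$ with $\alpha>0$ and $v\in\mathcal T$. Optimality of $x^\star$ gives $v_0^Tv\ge0$, so $\alpha^2+\|v\|^2\le1$. Consequently,

$$\mathbf E\sup_{x\in K}\frac{\gamma^Tx}{\|x\|}\le\mathbf E\sqrt{(\gamma^Tv_0)^2+\|\Pi_{\mathcal T}\gamma\|^2}\le\sqrt{\delta+1}.$$

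Gordon's inequality [8] states that, for a subset $\Omega$ of the unit sphere,

$$\mathbf E\inf_{v\in\Omega}\|Gv\|\ge\mathbf E\,\chi_N-\mathbf E\sup_{v\in\Omega}\gamma^Tv,$$

where $\chi_N$ is a chi variable with $N$ degrees of freedom. Since $\mathbf E\,\chi_N\ge\sqrt{N-1}$, the mean of $\inf_{x\in K}\|Gx\|/\|x\|$ is at least $2t$. This infimum is 1-Lipschitz in $G$, so Gaussian concentration gives $\mathbf{Prob}(\mathcal E^c)\le e^{-t^2/2}$.

Next let $K'\subseteq K$ be a polytope containing $x^\star$, and apply Proposition 2 to $K'$. Write $\hat x'$ for its minimizer, and put $X=\lambda\hat x'$ and $v=\lambda(\hat x'-x^\star)\in\mathcal T$. The projection property gives $(X-h)^Tv\le0$. As in the oracle inequalities of [4],

$$\|X\|^2-\|X-v\|^2=2X^Tv-\|v\|^2\le2h^Tv-\|v\|^2\le\|\Pi_{\mathcal T}h\|^2.$$

Dividing by $\|X\|^2=\chi^2$ gives

$$\frac{\|x^\star\|^2}{\|\hat x'\|^2}\ge1-\frac{\|\Pi_{\mathcal T}h\|^2}{\chi^2}.$$

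By (11) and Gaussian concentration,

$$\mathbf{Prob}\bigl(\mathcal E,\ \|\Pi_{\mathcal T}h\|>\sqrt\delta+t\bigr)\le6\sqrt N\,e^{-t^2/2},\qquad\mathbf{Prob}\bigl(\chi<\sqrt N-t\bigr)\le e^{-t^2/2}.$$

Let $\eta$ denote the right side of (8), which is positive by assumption. We have shown that

$$\mathbf{Prob}\bigl(\mathcal E,\ \|\hat x'\|^2>\|x^\star\|^2/\eta\bigr)\le7\sqrt N\,e^{-t^2/2}.\tag{17}$$

Finally, choose $R>\|x^\star\|/\sqrt\eta$ and put $K_R=\{x\in K\mid\|x\|\le R\}$. By section A.1, the minimizer over $K_R$ is almost surely unique on $\mathcal E$. By compactness, it is the limit of the minimizers over increasing polytopes that contain $x^\star$ and have dense union in $K_R$. Fatou's lemma shows that it also satisfies (17).

With probability at least $1-8\sqrt N\,e^{-t^2/2}$, this minimizer is therefore unique and has norm at most $\|x^\star\|/\sqrt\eta<R$. By convexity it is then the unique minimizer over $K$, and (8) holds. ∎
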